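# Static Channel Assignment for Fixed Routes in Multi-radio Mesh Networks: Ratio Θ(1 + K/I²) Is Optimal Unless P = NP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-radio mesh networks are often optimized in two steps. Traffic is routed first, and each radio is then tuned to a fixed channel so as to serve the resulting link loads. With $K$ channels and at least $I$ radios per router, the channel assignment step of Alicherry, Bhatia and Li loses a factor of at most $K/I$. We ask how much an efficient algorithm must lose in this step, compared with the best fixed tuning for the same loads.

For all $K\ge I\ge2$, in their geometric interference model, the answer is $\Theta(1+K/I^2)$ unless P = NP. The main result is the lower bound. For an absolute constant $\delta>0$ and all fixed $I\ge2$ and $K\ge I^2/\delta$, it is NP-hard to tell whether the load can be spread exactly evenly over all $K$ channels, or whether some channel must carry more than a $\delta/I^2$ fraction of it. This holds with equal link loads in a single collision domain. It follows that min-max edge $I$-coloring is NP-hard to approximate within a polynomial factor for every fixed $I\ge2$. The constants are not optimized, and the lower bound does not apply when routes may be changed.

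**Keywords:** Approximation algorithms, hardness of approximation, channel assignment, wireless mesh networks

## 1. INTRODUCTION

A mesh router usually has fewer radios than there are orthogonal channels. If each radio stays on one channel, then neighbors must share a channel in order to communicate, while nearby links should use different channels in order to transmit together. A channel assignment has to balance these two needs.

Alicherry, Bhatia and Li [2] gave an algorithm with a worst case guarantee for this setting. It obtains link loads from a linear program and then assigns channels, keeping the total load of every link unchanged. The factor $K/I$ in their guarantee arises entirely in this second step. The same step appears in other load-aware schemes [3, 16]. It is also the problem that an operator faces when routes are dictated by a protocol such as OSPF.

Some loads cannot be spread over many channels by any static assignment, and no algorithm is at fault on those. Suppose, however, that the loads *can* be spread evenly over all $K$ channels. Over how many channels can an efficient algorithm spread them? We show that in the worst case the answer is of order $\min(K,I^2)$, unless P = NP. Our contributions are the following.

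- We give an $O(1+K/I^2)$-approximation algorithm for channel assignment with given loads in the model of [2]. Here $I$ is the smallest number of radios at a node.
- We prove that approximation within $\delta K/I^2$ is NP-hard for all fixed $I\ge2$ and $K\ge I^2/\delta$, where $\delta>0$ is an absolute constant. To our knowledge, no inapproximability factor growing with $K$ was known for a single collision domain.
- We show that the hardness remains if the algorithm may use unlimited channels and up to $(1+\delta)I$ radios per node, and may discard a $\delta$ fraction of the load.
- We deduce that, for each fixed $I\ge2$, min-max edge $I$-coloring [12] is NP-hard to approximate within $n^{\gamma}$ on $n$-vertex graphs, for some $\gamma=\gamma(I)>0$. Mincu and Popa [15] had asked for a constant factor approximation.

Section 2 gives the model, and Section 3 states the problem and outlines the argument. Section 4 presents the algorithm. Sections 5 and 6 describe the reduction, which is analyzed in Section 7. Section 8 discusses related work and Section 9 concludes.

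## 2. SYSTEM MODEL AND ASSUMPTIONS

### 2.1 Network and Interference Model

We use the model of [2]. Nodes are points in the plane, and some of them are gateways. There is a directed link $e=(u,v)$ whenever $u$ and $v$ are within the transmission range $R_T$. Two links *interfere* if an endpoint of one is within distance $R_I=qR_T$ of an endpoint of the other, where $q\ge1$. We write $N(e)$ for the set consisting of $e$ and the links that interfere with it.

There are $K$ channels. Node $v$ has $I(v)\le K$ radios, and $I=\min_v I(v)$.

### 2.2 Loads, Assignments and Schedules

The routing is given. It determines the *load* $\mu(e)\ge0$ of each link, which is its flow divided by its rate. Let $\mu(v)$ be the total load of the links entering or leaving $v$.

An *assignment* gives each node a set $F(v)$ of at most $I(v)$ channels. It also splits each load into nonnegative parts, $\mu(e)=\sum_i\mu(e,i)$, where $\mu(e,i)>0$ requires both endpoints of $e$ to hold channel $i$. Its *interference* is

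$$\beta=\max_{e,i}\sum_{e'\in N(e)}\mu(e',i).$$

The assignment *supports throughput* $\lambda$ if some periodic schedule activates each link $e$ on each channel $i$ for a fraction $\lambda\mu(e,i)$ of the time, and never activates two interfering links together on one channel. By Lemma 3 of [2], an assignment with interference $\beta$ supports throughput $1/\beta$.

A network in which all links interfere is a *single collision domain*. There $\beta$ is the largest total load on a channel, and $1/\beta$ is exactly the largest supported throughput.

## 3. PROBLEM FORMULATION AND OVERVIEW

Given the loads, let $\beta^*$ be the least interference of any assignment, and let $\lambda^*$ be the largest throughput supported by any assignment. Our bounds hold for both objectives.

Divide the plane into square *cells* of side $R_I/\sqrt2$. Let $W$ be the maximum, over cells, of the total load of the links with an endpoint in the cell. Put

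$$\rho=\max_v \mu(v)/I(v),\qquad B=\max(W/K,\ \rho).$$

**LEMMA 1.** *Both $\beta^*$ and $1/\lambda^*$ are at least $B$.*

PROOF. The links with an endpoint in one cell interfere pairwise and use at most $K$ channels. The links at $v$ interfere pairwise and use at most $I(v)$ channels. Hence every assignment puts load at least $B$ on one channel within a set of pairwise interfering links. This gives both bounds. □

An example shows where $I^2$ comes from. Take $n$ routers and $n$ gateways in a single collision domain, with load 1 from each router to each gateway. Suppose that $I$ divides $n$ and that $n\ge K\ge I^2$. Divide each side into $I$ equal groups and give each pair of groups its own channel. Then $\beta=n^2/I^2$.

This is optimal. If channel $i$ has load $L_i$ and is held by $n_i$ routers and $n_i'$ gateways, then $L_i\le\min(\beta,n_in_i')$, so

$$n^2=\sum_iL_i\le\sqrt\beta\sum_i\sqrt{n_in_i'}\le\sqrt\beta\,In .$$

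Since $B=n^2/K$, an analysis against $B$ cannot give a ratio below $K/I^2$.

The example does not rule out better algorithms, because its optimum is itself poor. For that we need networks whose optimum may be perfect but is hard to find. We build them in three steps.

1. **Labelling.** We encode an NP-hard problem as the task of labelling *items* so that no label is frequent and prescribed triples receive only two labels.
2. **Product network.** Each node represents a tuple of independent items or triples, and loaded links join nodes that share an item. A valid labelling gives an assignment with $I$ radios.
3. **Decoding.** An assignment need not put all the links of an item on one channel. We show that it nearly does so for most items, once every channel has load well below $1/I^2$ of the total. Counting radios then recovers a good labelling.

## 4. A CHANNEL ASSIGNMENT ALGORITHM

The algorithm adapts the grid in the example to arbitrary loads and positions. If $I\le2$, it puts every link on channel 1. Otherwise let

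$$J=\lfloor I/3\rfloor,\qquad S=\min(J,\lfloor K/J\rfloor),\qquad \Delta=2I\rho,$$

and form $S$ disjoint *palettes* of $J$ channels each.

**ALGORITHM 1.**

1. Replace each node $v$ by $\lfloor I(v)/I\rfloor$ virtual nodes at the same position. Divide the load of each link equally among the pairs of virtual nodes at its ends. (Node splitting is taken from Phase 1 of [2].)
2. In each cell, place the virtual nodes one at a time into $S$ classes. Always choose the class whose outgoing load in that cell is currently least. A node of class $j$ takes all the channels of palette $j$.
3. For each virtual node $v$ and class $j$, cut the load entering $v$ from class $j$ into the fewest equal pieces of size at most $\Delta/J$.
4. For each cell and class $j$, take the pieces entering the cell from class $j$ one at a time. Put each on the channel of palette $j$ that currently has the least load entering the cell. The receiver of the piece takes this channel.

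**LEMMA 2.** *Algorithm 1 produces an assignment, in time polynomial in the input size and $K$.*

PROOF. Since $\lfloor I(v)/I\rfloor\ge I(v)/(2I)$, each virtual node has load at most $\Delta$. It therefore receives at most $J+S$ pieces, and it holds at most $2J+S\le I$ channels. So a real node $v$ holds at most $I(v)$ channels. Every sender of a piece holds the piece's channel, because it holds the whole palette. There are at most $K$ virtual nodes per real node, which gives the running time. □

**LEMMA 3.** *For $I\ge3$, the interference is at most $169\,W/(JS)+250\,\Delta/J$.*

PROOF. Greedy placement exceeds the average by at most the largest object placed. So in each cell, each class has outgoing load at most $W/S+\Delta$. Let $W(j,Q)$ be the load entering cell $Q$ from class $j$. For the same reason, each channel of palette $j$ carries at most $W(j,Q)/J+\Delta/J$ into $Q$.

Fix a link $e$ and a channel of palette $j$. Both ends of every link in $N(e)$ are within $2.5R_I$ of the midpoint of $e$, so they lie in a $9\times9$ block of cells. Every link entering this block starts in the concentric $13\times13$ block. The load of $N(e)$ on the channel is thus at most

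$$\frac{169}{J}\Big(\frac WS+\Delta\Big)+\frac{81\Delta}{J}.\qquad\square$$

**THEOREM 1.** *For any given loads, the algorithm finds an assignment with interference $O(1+K/I^2)\cdot B$, where the implied constant is absolute. It is therefore an $O(1+K/I^2)$-approximation for both interference and throughput.*

PROOF. For $I\ge3$ we have $J\ge I/5$. Hence $\Delta/J\le10\rho$ and $JS\ge\min(I^2/25,K/2)$. Now use Lemma 3 with $W\le KB$ and $\rho\le B$. For $I\le2$, the $9\times9$ block gives $\beta\le81W\le324KB/I^2$. Lemma 1 completes the proof. □

## 5. A LABELLING PROBLEM

A *set splitting instance* $\Phi$ is a list of clauses, each consisting of three distinct variables. A 2-coloring of the variables *splits* a clause if the clause receives both colors. We call $\Phi$ *splittable* if some coloring splits every clause. We call it *far* if every coloring fails on at least a $1/25$ fraction of the clauses. The only complexity result we need is the following.

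**FACT** (Guruswami [9])**.** *It is NP-hard to distinguish splittable instances from far instances.*

In [9] this is shown with any constant below $1/20$ in place of $1/25$. We assume that every variable occurs in a clause.

### 5.1 Items and Gadgets

Let $K\ge3$. There are $K$ *terminal* items $1,\dots,K$. For each ordered triple $\tau=(\tau_0,\tau_1,\tau_2)$ of distinct terminals, each variable $x$, and each $j\in\{0,\dots,4\}$, there is a *variable* item $(\tau,x,j)$. Subscripts of $\tau$ are read modulo 3.

A *gadget* is a pair $(\tau,C)$, where $C=(x_0,x_1,x_2)$ is a clause. It has 18 numbered *positions*, holding its three terminals and its fifteen items $(\tau,x,j)$ with $x\in C$. It also has 40 triples, numbered in the same way in every gadget:

- 15 *list triples* $\{(\tau,x,j),\tau_j,\tau_{j+1}\}$, for $x\in C$ and $0\le j\le4$;
- 24 *chain triples* $\{(\tau,x,j),(\tau,x,j+1),\tau_j\}$ and $\{(\tau,x,j),(\tau,x,j+1),\tau_{j+2}\}$, for $x\in C$ and $0\le j\le3$;
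- one *clause triple* $\{(\tau,x_0,0),(\tau,x_1,4),(\tau,x_2,2)\}$.

A *labelling* is any function $h$ on the items. A triple is *monochromatic* if it has one label and *rainbow* if it has three. The item $(\tau,x,j)$ is *low* if its label is $h(\tau_j)$, and *high* if its label is $h(\tau_{j+1})$.

### 5.2 Properties of Labellings

**LEMMA 4.** *Suppose that the terminals of a gadget have distinct labels and that none of its list triples is rainbow. Then each of its variable items is low or high, and none of its triples is monochromatic. Moreover, it has no rainbow triple if and only if both of the following hold:*

- *for each $x\in C$, the items $(\tau,x,0),\dots,(\tau,x,4)$ alternate between low and high;*
- *the items of the clause triple are neither all low nor all high.*

PROOF. Name the terminal labels $0,1,2$ and work modulo 3. The list triples force the label of $(\tau,x,j)$ into $\{j,j+1\}$. In every triple, the three sets of possible labels have empty intersection, so no triple is monochromatic.

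The first chain triple is rainbow exactly when both of its variable items are high. The second is rainbow exactly when both are low. The clause triple takes labels in $\{0,1\}\times\{1,2\}\times\{2,0\}$. Its only rainbow values are $(0,1,2)$ and $(1,2,0)$, which are all low and all high. □

**LEMMA 5.** *If $\Phi$ is splittable, there is a labelling $h$ by $\{1,\dots,K\}$ with no rainbow triple. It satisfies $h(\sigma\ell)=\sigma(h(\ell))$ for every item $\ell$ and every permutation $\sigma$ of the terminals, where $\sigma(\tau,x,j)=(\sigma\tau,x,j)$.*

PROOF. Let $\chi$ be a splitting with values in $\{0,1\}$. Label each terminal by itself. Label $(\tau,x,j)$ by $\tau_j$ if $\chi(x)+j$ is even, and by $\tau_{j+1}$ otherwise. The symmetry is immediate, and Lemma 4 shows that no triple is rainbow. □

For $1\le r\le40$, let $D_r$ be the number of distinct labels on triple $r$ of a uniformly random gadget.

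**LEMMA 6.** *Let $\xi=1/21000$. Suppose that, under some labelling, the terminals of a random gadget have distinct labels with probability at least $1-\xi$, and $\mathbb E D_r\le2+\xi$ for every $r$. Then $\Phi$ is not far.*

PROOF. We use the identity $\Pr[D_r=3]=\mathbb ED_r-2+\Pr[D_r=1]$.

A list triple can be monochromatic only if two terminals share a label. So each list triple is rainbow with probability at most $2\xi$. The hypothesis of Lemma 4 thus fails with probability at most $\xi+15\cdot2\xi=31\xi$. By that lemma, each of the other 25 triples is monochromatic with probability at most $31\xi$, and hence rainbow with probability at most $32\xi$.

Therefore, except with probability $31\xi+25\cdot32\xi=831\xi<1/25$, a gadget has distinct terminal labels and no rainbow triple. Fix a $\tau$ for which less than a $1/25$ fraction of the clauses are exceptions. Color each variable $x$ according to whether $(\tau,x,0)$ is low. In a gadget that is not an exception, the items of a variable with $j=0,2,4$ are all low or all high. By Lemma 4 its clause is split. □

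## 6. THE NETWORK

Fix $I\ge2$ and $K\ge\max(3,I)$. Let $\varepsilon\in(0,1/2]$ be an absolute constant, chosen at the end of Section 7, and put $\delta=\varepsilon^2/82$.

### 6.1 Sites and Strands

An *occurrence* is a gadget together with one of its 18 positions. Let $\pi$ be the distribution of the item at a uniformly random occurrence. The item at any fixed position of a random gadget has a distribution that is at most $18\pi$ pointwise.

Put $t=\lfloor I/2\rfloor$. We form 42 disjoint *layers* of *sites*. Each site is a tuple, and it has *slots* that hold items.

- Layers $X_0$ and $Y$ are two copies of the set of $I$-tuples of occurrences. Each coordinate has one slot, holding the item at that occurrence.
- For $1\le r\le40$, layer $X_r$ consists of all tuples of $t$ gadgets, followed by one occurrence if $I$ is odd. A gadget coordinate has three slots, holding the items of its triple $r$. An occurrence coordinate has one slot, as before.

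A site has $I$ slots in the first case and $I+t\le3I/2$ slots in the second. The coordinates of a uniformly random site of a layer are independent.

For $0\le r\le40$, *experiment $r$* is as follows. Choose a uniformly random site $u\in X_r$ and a uniformly random slot of $u$. Let $\ell$ be the item in that slot. Then choose uniformly among all slots in layer $Y$ that hold $\ell$, and let $v$ be the site of the chosen slot. We write $\mathbb E_r$ for expectation in this experiment.

Given $\ell$, the sites $u$ and $v$ are independent. The distribution of $\ell$ equals $\pi$ for $r=0$, and is at most $18\pi$ for every $r$.

An outcome of an experiment is a pair of slots. Let $1/M$ be the least probability of a possible outcome in any experiment. For each outcome of probability $\theta>0$, join $u$ and $v$ by $\lceil M\theta\rceil$ parallel *strands*, each marked with $\ell$. Since $\lceil M\theta\rceil\le2M\theta$, there are at most $82M$ strands. Hence every function $G(u,v)\ge0$ satisfies

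$$\mathbb E_r\,G(u,v)\le82\cdot(\text{the average of }G\text{ over all strands}).\tag{1}$$

### 6.2 Nodes and Loads

Choose the least prime $P\ge4I/\varepsilon$ that exceeds the number of strands between any two sites. Replace each site $u$ by nodes $(u,z)$, one for each $z=(z_0,\dots,z_4)\in\mathbb F_P^5$. Define

$$\psi(z,z')=z_0+z_0'+z_1z_1'+z_2z_2'+z_3z_3'+z_4z_4'.$$

Number the strands between $u$ and $v$ as $1,2,\dots$. Strand $k$ puts load 1 on each of the $P^9$ links from $(u,z)$ to $(v,z')$ with $\psi(z,z')=k$. Different strands use different links. All remaining links have load 0. Let $m$ be the number of loaded links.

Place all nodes in a disk of diameter $R_T$, give each node $I$ radios, and give each link rate 1. Make the nodes of layer $Y$ the gateways. The network is a single collision domain, and the loads describe traffic that reaches a gateway in one hop. The construction takes time $(K|\Phi|)^{O(I)}$.

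**LEMMA 7.** *If $\Phi$ is splittable, some assignment puts each loaded link on a single channel and exactly $m/K$ links on every channel.*

PROOF. Take $h$ from Lemma 5. Give each node the labels of the items in its site. No triple is rainbow, so there are at most $I$ such labels. Put the links of a strand marked $\ell$ on channel $h(\ell)$.

A permutation $\sigma$ of the terminals permutes the outcomes of each experiment and preserves their probabilities. It carries outcomes whose item has label $i$ to outcomes whose item has label $\sigma(i)$. So all channels receive equally many strands. □

### 6.3 Relaxed Assignments

A *relaxed assignment* gives each node at most $(1+\delta)I$ channels from an unlimited supply. It may serve any part of the load of a link on channels common to its ends. It must serve total load at least $(1-\delta)m$, with at most $\delta m/I^2$ on each channel.

**LEMMA 8.** *If a relaxed assignment exists, then there are numbers $\varphi_i(u)\in[0,1]$ for sites, and $y_i(u,v)\ge0$ for pairs of sites joined by a strand, such that:*

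*(S1) $\sum_i\varphi_i(u)\le(1+\varepsilon)I$ for every site $u$;*

*(S2) $y_i(u,v)\le\varphi_i(u)\varphi_i(v)$ and $\sum_iy_i(u,v)\le1$;*

*(S3) $\mathbb E_r\,y_i\le\varepsilon^2/I^2$ and $\mathbb E_r\sum_iy_i\ge1-\varepsilon$, for all $r$ and $i$.*

PROOF. Let $\varphi_i(u)$ be the fraction of the nodes of site $u$ that hold channel $i$. Then (S1) holds. Let $\tilde y_i(u,v)$ be the average load served on channel $i$ over the loaded links between the two sites.

For nonzero $a\in\mathbb F_P$, consider the matrix with entries $\exp(2\pi\sqrt{-1}\,a\psi(z,z')/P)$. It is the tensor product of a rank one matrix of norm $P$ and four Fourier matrices of norm $\sqrt P$, so its operator norm is $P^3$. Expand the indicator of $\psi=k$ in characters. For any $U,V\subseteq\mathbb F_P^5$, this shows that at most $|U||V|/P+P^3\sqrt{|U||V|}$ pairs in $U\times V$ have $\psi=k$. Dividing by $P^9$ gives

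$$\tilde y_i(u,v)\le\varphi_i(u)\varphi_i(v)+\frac1P\sqrt{\varphi_i(u)\varphi_i(v)}.$$

Set $y_i(u,v)=\min(\tilde y_i(u,v),\varphi_i(u)\varphi_i(v))$. Then (S2) holds. By Cauchy–Schwarz and (S1), $\sum_i(\tilde y_i-y_i)\le2I/P\le\varepsilon/2$. Now apply (1) to $\tilde y_i$ and to $1-\sum_i\tilde y_i$. We obtain

$$\mathbb E_r\,y_i\le82\delta/I^2=\varepsilon^2/I^2,\qquad \mathbb E_r\Big[1-\sum_iy_i\Big]\le\varepsilon^2+\varepsilon/2\le\varepsilon.\qquad\square$$

## 7. ANALYSIS OF THE REDUCTION

All constants hidden by $O(\cdot)$ in this section are absolute. In particular, they do not depend on $I$, $K$, $\Phi$ or $\varepsilon$.

The first lemma will be applied to each channel that few nodes hold. The second-moment bound limits how much such a channel can serve. The third-moment bound says that the limit is approached only when the conditional means that contribute are close to 1.

**LEMMA 9.** *Let $\varphi$ be a random variable with values in $[0,1]$ and mean $p\le\varepsilon/I$. Let $T_1,\dots,T_n$ be independent random variables on the same space, with $n\le I$, and put $A_k=\mathbb E[\varphi\mid T_k]$. Then*

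$$\sum_k\mathbb EA_k^2\le(1+\varepsilon)p,\qquad \sum_k\mathbb E\,[3A_k^2-A_k^3]\le(2+4\varepsilon)p.$$

PROOF. The variables $Z_k=A_k-p$ are independent and have mean zero. Put $s=\sum_k\mathbb EZ_k^2$ and $H=p+\sum_kZ_k$. Since $\mathbb E[\varphi Z_k]=\mathbb EZ_k^2$, we have

$$\mathbb E[\varphi H]=\mathbb EH^2=p^2+s.$$

Cauchy–Schwarz now gives $\mathbb EH^2\le\mathbb E\varphi^2\le p$, so $s\le p-p^2$. Also $\sum_k\mathbb EA_k^2=s+np^2\le s+\varepsilon p$. This proves the first bound.

Next, $H\ge-np\ge-\varepsilon$. We claim that pointwise

$$\varphi\cdot(3H-2)\le H^3+\varepsilon H^2.$$

If $H\le2/3$, the left side is at most zero and the right side is $H^2(H+\varepsilon)\ge0$. If $H>2/3$, the claim follows from $\varphi\le1$ and $H^3-3H+2=(H-1)^2(H+2)\ge0$.

Taking expectations and using independence,

$$3(p^2+s)-2p\le p^3+3ps+\sum_k\mathbb EZ_k^3+\varepsilon p.$$

Here $p^3+3ps\le3p^2$ and $Z_k^3\le A_k^3$. Therefore $3s-\sum_k\mathbb EA_k^3\le(2+\varepsilon)p$. Together with $\sum_k\mathbb EA_k^2\le s+\varepsilon p$, this gives the second bound. □

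We now recover a labelling. Each label will be either a channel or a *dummy* that is used by just one item. For a dummy label $i$ we set $\varphi_i=0$.

**LEMMA 10.** *If (S1)–(S3) hold, there is a labelling $h$ of this kind such that:*

*(a) $\Pr_{\ell\sim\pi}[h(\ell)=i]\le8\varepsilon/I^2$ for every channel $i$;*

*(b) $\mathbb E_r\,\varphi_{h(\ell)}(u)\ge1-O(\sqrt\varepsilon)$ for every $r$.*

PROOF. *Removing crowded channels.* Call a channel $i$ crowded if the mean of $\varphi_i$ exceeds $\varepsilon/I$ on some layer. By (S1), each of the 42 layers accounts for at most $2I^2/\varepsilon$ crowded channels. By (S3), the crowded channels contribute at most $84\varepsilon$ to $\mathbb E_r\sum_iy_i$. From now on we consider only uncrowded channels. For these,

$$\mathbb E_r\sum_iy_i\ge1-85\varepsilon.\tag{2}$$

*Moment bounds.* Let $a_i^r(\ell)=\mathbb E_r[\varphi_i(u)\mid\ell]$ and $b_i(\ell)=\mathbb E_r[\varphi_i(v)\mid\ell]$. The latter does not depend on $r$. By (S2) and conditional independence,

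$$\mathbb E_r[y_i\mid\ell]\le a_i^r(\ell)\,b_i(\ell).\tag{3}$$

Apply Lemma 9 to $\varphi_i$ on layer $Y$, with $T_k$ the item in slot $k$. Every slot has distribution $\pi$, so $b_i(\ell)$ is the average over $k$ of $\mathbb E[\varphi_i\mid T_k=\ell]$. Both $x^2$ and $3x^2-x^3$ are convex on $[0,1]$. Let $p_i$ be the mean of $\varphi_i$ on $Y$. Jensen's inequality gives

$$\mathbb E_\pi b_i^2\le(1+\varepsilon)\frac{p_i}{I},\qquad \mathbb E_\pi[3b_i^2-b_i^3]\le(2+4\varepsilon)\frac{p_i}{I}.\tag{4}$$

Summing over $i$ and using (S1),

$$\mathbb E_\pi\sum_ib_i^2\le1+O(\varepsilon),\qquad \mathbb E_\pi\sum_i(3b_i^2-b_i^3)\le2+O(\varepsilon).\tag{5}$$

The same argument on $X_0$ gives $\mathbb E_\pi\sum_i(a_i^0)^2\le1+O(\varepsilon)$.

On a general layer $X_r$, apply Lemma 9 with the coordinates as the $T_k$. The item in a slot is a function of the coordinate that contains the slot. Each coordinate has at most three slots, and each site has at least $I$. So Jensen's inequality gives $\mathbb E_r(a_i^r)^2\le(3/I)\sum_k\mathbb EA_k^2$. Summing over $i$,

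$$\mathbb E_r\sum_i(a_i^r)^2\le3(1+\varepsilon)^2\le12.\tag{6}$$

*Dominant channels.* Use (2) and (3) with $r=0$, together with $2ab\le a^2+b^2$. The bound on $\mathbb E_\pi\sum_i(a_i^0)^2$ then gives $\mathbb E_\pi\sum_ib_i^2\ge1-O(\varepsilon)$. Subtracting twice this inequality from the second bound in (5), we obtain

$$\mathbb E_\pi\sum_ib_i^2(1-b_i)=O(\varepsilon).\tag{7}$$

Call channel $i$ *dominant* for $\ell$ if $b_i(\ell)>1/2$, and let $d(\ell)$ be the number of such channels. For $b\le1/2$ we have $b^2\le2b^2(1-b)$. For $1/2<b\le1$ we have $1\le b^2+6b^2(1-b)$. By (5) and (7),

$$\mathbb E_\pi\sum_{i\text{ not dominant}}b_i^2=O(\varepsilon),\qquad \mathbb E_\pi d\le1+O(\varepsilon).\tag{8}$$

In experiment $r$ the distribution of $\ell$ is at most $18\pi$. By (3), Cauchy–Schwarz, (6) and (8), the channels that are not dominant for $\ell$ contribute $O(\sqrt\varepsilon)$ to (2). Hence

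$$\mathbb E_r\sum_{i\text{ dominant for }\ell}y_i(u,v)\ge1-O(\sqrt\varepsilon).\tag{9}$$

The sum in (9) is at most 1, and it is empty when $d(\ell)=0$. Taking $r=0$ gives $\Pr_\pi[d=0]=O(\sqrt\varepsilon)$. It follows that

$$\Pr\nolimits_\pi[d\ge2]\le\mathbb E_\pi d-1+\Pr\nolimits_\pi[d=0]=O(\sqrt\varepsilon).$$

*The labelling.* If $d(\ell)=1$, let $h(\ell)$ be the dominant channel. Otherwise give $\ell$ its own dummy label.

In every experiment, $d(\ell)\ne1$ has probability $O(\sqrt\varepsilon)$. So (9) and $y_i(u,v)\le\varphi_i(u)$ give (b). For (a), crowded channels are never labels, and for any other channel (4) gives

$$\Pr\nolimits_\pi[h=i]\le4\,\mathbb E_\pi b_i^2\le8p_i/I\le8\varepsilon/I^2.\qquad\square$$

**LEMMA 11.** *Under the labelling of Lemma 10, the terminals of a random gadget have distinct labels with probability $1-O(\varepsilon)$, and $\mathbb ED_r\le2+O(\sqrt\varepsilon)$ for $1\le r\le40$.*

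PROOF. Put $\kappa=144\varepsilon/I^2$. By Lemma 10(a), any fixed position of a random gadget has any given channel as its label with probability at most $\kappa$. The same holds for any fixed slot of a random site.

In particular, if $K_i$ terminals have channel $i$ as their label, then $K_i/K\le\kappa$. Given one of them, a random other terminal has the same label with probability $(K_i-1)/(K-1)\le\kappa$. Dummy labels are not shared. This proves the first claim.

Now take a site $u\in X_r$, and let $L_k$ be the set of labels in its coordinate $k$. Let $R(u)$ count the pairs of slots that lie in different coordinates and have the same channel as label. Writing $\ell_s$ for the item in slot $s$, we have

$$\sum_k|L_k|-\sum_{s}\big(1-\varphi_{h(\ell_s)}(u)\big)\ \le\ \sum_k\sum_{i\in L_k}\varphi_i(u)\ \le\ (1+\varepsilon)I+R(u).$$

The first inequality holds because each label in $L_k$ comes from a slot of coordinate $k$. The second follows from (S1), because a channel that appears in $n\ge1$ coordinates is counted $n-1\le\binom n2$ extra times.

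Average over $u\in X_r$. The first sum has mean $t\,\mathbb ED_r+(I-2t)$. By Lemma 10(b), the sum over slots has mean $O(I\sqrt\varepsilon)$. Different coordinates are independent, so $\mathbb ER\le(3I/2)^2\kappa=O(\varepsilon)$. Thus

$$t\,(\mathbb ED_r-2)\le O(I\sqrt\varepsilon).$$

Since $t\ge I/3$, the second claim follows. □

**THEOREM 2.** *There is an absolute constant $\delta>0$ with the following property. Given $I\ge2$, $K\ge\max(3,I)$ and a set splitting instance $\Phi$, one can construct in time $(K|\Phi|)^{O(I)}$ a single collision domain with $I$ radios per node and $m$ loaded links, each of load 1, such that:*

*(i) If $\Phi$ is splittable, some assignment puts each loaded link on one channel and exactly $m/K$ links on each of the $K$ channels.*

*(ii) If $\Phi$ is far, then serving total load at least $(1-\delta)m$ with at most $(1+\delta)I$ channels per node puts load more than $\delta m/I^2$ on some channel. This holds however many channels are available.*

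PROOF. Part (i) is Lemma 7. For (ii), choose $\varepsilon$ so small that both error terms in Lemma 11 are at most $1/21000$. This choice does not depend on $I$, $K$ or $\Phi$. If a relaxed assignment existed, Lemmas 8, 10 and 11 would give a labelling that satisfies the hypothesis of Lemma 6. Then $\Phi$ would not be far. □

**COROLLARY 1.** *For all fixed $I\ge2$ and $K\ge I^2/\delta$, it is NP-hard to approximate $\beta^*$ or $\lambda^*$ within a factor $\delta K/I^2$. Hence, unless P = NP, the best polynomial time ratio for given loads is $\Theta(1+K/I^2)$, uniformly over $K\ge I\ge2$.*

PROOF. In Theorem 2 we have $\lambda^*=1/\beta^*$. Also $\beta^*=m/K$ in case (i), and $\beta^*>\delta m/I^2$ in case (ii). The Fact in Section 5 gives the hardness. Theorem 1 gives the matching upper bound, which is $O(1)$ when $K<I^2/\delta$. □

In *min-max edge $I$-coloring* [12], the edges of a graph are colored so that each vertex meets at most $I$ colors. The goal is to minimize the size of the largest color class. The number of colors is not limited.

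**COROLLARY 2.** *For each fixed $I\ge2$ there is a $\gamma>0$ such that min-max edge $I$-coloring is NP-hard to approximate within $n^\gamma$ on $n$-vertex simple bipartite graphs.*

PROOF. Apply Theorem 2 with $K=|\Phi|$, which we may assume is large, and take the graph of loaded links. It has $n\le K^{CI}$ vertices for an absolute constant $C$. The gap between the two cases exceeds $\delta K/I^2\ge\sqrt K\ge n^{1/(2CI)}$. □

## 8. RELATED WORK

The closest work is that of Alicherry, Bhatia and Li [2], whose model, interference measure and scheduling lemma we use. For given loads, their channel assignment step guarantees interference within a factor $K/I$ of the optimum. Theorem 1 improves this dependence on $I$, and Corollary 1 shows that the new dependence is the best possible unless P = NP. Raniwala, Gopalan and Chiueh [16], Marina and Das [14], and Avallone, Akyildiz and Ventre [3] study related NP-hard assignment problems and give heuristics. Kodialam and Nandagopal [11] consider radios that can change channels quickly.

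Larjomaa and Popa [12] introduced min-max edge coloring as a model of channel assignment. They proved that it is NP-hard to solve exactly, gave an exact algorithm for trees with two colors per vertex, and gave an approximation algorithm for planar graphs. The example in Section 3 is close to their bounds for bicliques and for graphs of given average degree. Mincu and Popa [15] gave heuristics and raised the question answered by Corollary 2. Maximizing the number of colors used behaves differently: that problem has constant factor approximations and is APX-hard [1]. In balanced edge partitioning [4], balance is the constraint and the total number of vertex copies is the objective.

Several of our tools have precedents. Obtaining about $I^2$ resources from sets of size $I$, by grids or projective planes, is standard in quorum systems [13] and graph processing [10]. Algorithm 1 is a load-aware version of that idea. The use of terminals as constants follows the hardness proofs for multiterminal cuts [6], and the constraint on our triples is the no-rainbow relation studied in [17]. Lemma 9 is in the spirit of the Friedgut–Kalai–Naor theorem [8]. Ellis, Filmus and Friedgut [7] used the third moment of a linear projection for a similar purpose. Removing weights by means of explicit pseudorandom graphs follows Crescenzi, Silvestri and Trevisan [5].

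## 9. CONCLUSION AND FUTURE WORK

For fixed routes and $K\ge I\ge2$, the best polynomial time ratio for static channel assignment is $\Theta(1+K/I^2)$ unless P = NP. In the worst case, a promise that all $K$ channels can be used evenly lets an efficient algorithm gain only a constant factor over a simple grid.

The results are asymptotic. The constant in Theorem 1 is large and $\delta$ is very small, so neither theorem gives a useful numerical bound for the twelve channels of 802.11a. The lower bound also relies on the routes being fixed, and it says nothing about the joint problem in which an algorithm chooses them.

Two questions remain. One is the leading constant, already for two radios. The other is whether the hardness survives when the algorithm has twice as many radios as the optimum.
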